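# A Spectral Gap Does Not Make a Distribution Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-sample guarantees for score matching combine an isoperimetric constant with the complexity of a model class. We ask whether isoperimetry already controls the complexity, so that well-mixing distributions can be learned in high dimension without a model. The answer depends on the inequality. Among regular distributions on unknown $k$-dimensional submanifolds of $\mathbb R^d$, those with a bounded log-Sobolev constant can be learned to Wasserstein error $\epsilon\sqrt k$ from $\mathrm{poly}(d)$ samples. Those with bounded Poincaré and isoperimetric constants require $2^k$ samples, already when $d=O(k\log k)$. For smooth densities on $\mathbb R^d$, a Poincaré constant of $O(\log d)$ is compatible with a sample complexity of $2^{\Omega(d/\log d)}$, for the score, in KL divergence and in Wasserstein distance. In the discrete setting, we construct distributions on strings of length $d$ over a polynomial-size alphabet whose Glauber dynamics has, up to a factor $1+\eta$, the spectral gap of a product measure. They are almost maximally far from uniform, yet $2^d$ samples look uniform. All the lower bounds are information-theoretic.

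## 1 Introduction

Score matching (Hyvärinen, 2005) fits $\nabla\log p$ in place of $p$. Koehler, Heckett and Risteski (2023) traced its statistical cost to the quantities that govern the mixing of Langevin dynamics: the log-Sobolev, Poincaré and isoperimetric constants. Their finite-sample bound is a log-Sobolev constant times a Rademacher complexity. Their asymptotic bound needs only a Poincaré inequality, and their hard examples have a sparse cut.

These results compare estimators within a given model, and do not say whether a distribution without sparse cuts can be learned at all. There is reason to hope that it can. The standard examples behind the curse of dimensionality put mass on exponentially many isolated, randomly placed modes, and a Poincaré inequality excludes them. Moreover, Baliga (2026) recently showed that a large class of smooth, well-mixing distributions is learnable from polynomially many samples at any fixed error per coordinate.

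We show that the absence of sparse cuts is not enough. A distribution can have a large spectral gap and still contain exponentially many independent random choices, each of which matters at the scale of the whole distribution. Informally, our results are as follows.

1. **The Poincaré and log-Sobolev inequalities are exponentially separated.** In one and the same class of regular distributions on $k$-dimensional manifolds, a log-Sobolev constant of at most 1 gives polynomial sample complexity (Theorem 1). With Poincaré and isoperimetric constants of at most 1, more than $2^k$ samples are needed (Theorem 2).

2. **For densities, the cost is at least doubly exponential in the Poincaré constant.** To estimate the score, or the distribution in KL or Wasserstein distance, to a fixed error per coordinate takes $\exp(\exp(\Omega(C_P)))$ samples. This reaches $2^{\Omega(d/\log d)}$ at $C_P=O(\log d)$ (Theorem 3).

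3. **For pseudolikelihood, a nearly optimal spectral gap does not help.** Product measures satisfy the Efron–Stein inequality with constant 1. With constant $1+\eta$, learning can take more than $2^d$ samples (Theorem 4).

The lower bounds apply to every estimator, including maximum likelihood and the annealed score matching of Song and Ermon (2019). They all use a latent variable on a flat torus chosen so that exponentially small sets can be left about as slowly as sets of measure one half. A Poincaré inequality allows this, and a log-Sobolev inequality with a comparable constant does not.

## 2 Preliminaries

**Definition 1.** The *Poincaré* and *log-Sobolev constants* of a distribution $p$ are the best constants in
$$\mathrm{Var}_p(f)\le C_P\,\mathbb E_p|\nabla f|^2,\qquad \mathrm{Ent}_p(f^2)\le 4C_{LS}\,\mathbb E_p|\nabla f|^2$$
over smooth $f$. The second inequality is equivalent to $\mathrm{KL}(q,p)\le C_{LS}\,\mathcal I(q\mid p)$, where $\mathcal I(q\mid p)=\mathbb E_q|\nabla\log(dq/dp)|^2$. The *isoperimetric constant* is the best constant in $\min\{p(S),p(S^c)\}\le C_{IS}\,p^+(S)$, where $p^+$ is the Minkowski boundary measure.

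For $p$ on a compact submanifold, ambient and tangential gradients give the same $C_P$ and $C_{LS}$. We use tangential gradients there.

**Functional inequalities.** We use three standard facts; see Bakry, Gentil and Ledoux (2014).

- **(F1)** Pushing forward by a $B$-Lipschitz map multiplies $C_P$ by at most $B^2$ and $C_{IS}$ by at most $B$. The Poincaré constant of a product is the largest of those of its factors.
- **(F2)** Under nonnegative Bakry–Émery curvature, $C_{IS}\le C\sqrt{C_P}$ (Ledoux, 2004). This covers products of flat tori and Gaussian spaces.
- **(F3)** $W_2^2(q,p)\le4C_{LS}(p)\,\mathrm{KL}(q,p)$ (Otto and Villani, 2000). Also, 1-Lipschitz functions are subgaussian under $p$ with variance proxy $2C_{LS}(p)$.

**Gaussian processes.** Let $G_1,\dots,G_d$ be independent isonormal processes on a Hilbert space. Write $Gu=(G_1u,\dots,G_du)$ and $w(S)=\mathbb E\sup_{u\in S}G_1u$. The following are the inequalities of Gordon (1988) and Dudley; see Vershynin (2018).

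- **(F4)** If $S$ lies in the unit ball, then $\mathbb E\sup_S|Gu|\le\sqrt d+w(S)$. If $S$ lies in the unit sphere, then $\mathbb E\inf_S|Gu|\ge\sqrt{d-1}-w(S)$. Each of these extrema is within $t$ of its mean with probability at least $1-2e^{-t^2/2}$.
- **(F5)** If $S$ has radius at most $C$ and $\delta$-covering numbers at most $(Ck/\delta)^{Ck}$ for $\delta\le1$, then $w(S)\le C'\sqrt{k\log k}$.

**Notation.** The letters $c,C$ denote positive absolute constants that may change between lines. We write $W_1,W_2$ for the Euclidean Wasserstein distances. Estimators receive i.i.d. samples, may be randomized, and have unlimited running time.

## 3 Learning under a Log-Sobolev Inequality

We first describe the class in which the two inequalities will be compared. It is the manifold version of the usual assumption of a Lipschitz score, with a bounded preconditioner allowed.

**Definition 2.** Let $L\ge1$. Let $p$ have a smooth positive density on a compact connected $k$-dimensional submanifold $M\subset\mathbb R^d$ without boundary, and let $\mathbb E_p|X|^2\le k$. Write $\Pi_x$ for the projection onto $T_xM$. We call $p$ *$(k,L)$-regular* if there is a smooth $\sigma:M\to\mathbb R^{d\times d}$ such that, for $a=\sigma\sigma^T$ and all $x,y\in M$,
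$$L^{-1}\Pi_x\preceq a(x)\preceq\Pi_x,\qquad \|\sigma(x)-\sigma(y)\|_F\le L|x-y|,\qquad |s(x)-s(y)|\le L|x-y|.$$
Here $s=(\mathcal Lx_1,\dots,\mathcal Lx_d)$, and $\mathcal L$ is the generator defined by $\mathbb E_p[g\,\mathcal Lf]=-\mathbb E_p\langle\nabla f,a\nabla g\rangle$.

When $\sigma=\Pi$, the operator $\mathcal L$ generates Langevin dynamics on $M$, and $s$ is the score plus the mean curvature vector. The sphere of radius $\sqrt k$ and the product of $k$ unit circles are regular with $L=O(1)$.

**Theorem 1 (Log-Sobolev distributions are learnable).** For every $L\ge1$ and $\epsilon\in(0,1)$ there is $K=K(L,\epsilon)$ with the following property. For all $k$ and $d$, there is an estimator using $(2d)^K$ samples such that
$$\mathbb E\,W_1(\hat p,p)\le\epsilon\sqrt k$$
for every $(k,L)$-regular $p$ on $\mathbb R^d$ with $C_{LS}(p)\le1$. The estimator is given neither $M$ nor $\sigma$.

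The diffusion started from one point comes close to $p$ in bounded time. In bounded time it can only compute a function of its noise that is close to a low-degree polynomial. The next two lemmas prove these statements, for $p$ as in the theorem.

Extend $s$ and $\sigma$ to $L$-Lipschitz maps on $\mathbb R^d$ by Kirszbraun's theorem. After projecting onto a Frobenius ball, we may assume $\|\sigma\|_F^2\le k$ everywhere. The diffusion generated by $\mathcal L$ is the solution of
$$dX_t=s(X_t)\,dt+\sqrt2\,\sigma(X_t)\,dB_t.\tag{1}$$
Let $P_t$ be its semigroup, and set $t_0=1/(4L^2)$.

**Lemma 1.** For $t\ge t_0$, we have $\mathbb E_{x\sim p}\mathrm{KL}(P_t(x,\cdot),p)\le6L^3k\,e^{-(t-t_0)/L}$.

*Proof.* By Itô's formula, two solutions of (1) with the same noise satisfy $\mathbb E|X_t^x-X_t^y|^2\le e^{4L^2t}|x-y|^2$. Letting $y\to x$ in $M$ gives $|\nabla P_tf|^2\le e^{4L^2t}P_t|\nabla f|^2$. Therefore
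$$P_{t_0}f^2-(P_{t_0}f)^2=2\int_0^{t_0}P_u\langle\nabla P_{t_0-u}f,\,a\nabla P_{t_0-u}f\rangle\,du\ \ge\ \frac{|\nabla P_{t_0}f|^2}{6L^3}.\tag{2}$$

Let $r(x,y)$ be the density of $P_{t_0}(x,\cdot)$ with respect to $p$. It is smooth, positive and symmetric. Fix $x$ and a unit vector $v\in T_xM$, and let $f(y)=\partial_v\log r(x,y)$, with the derivative taken in $x$. At $x$, both the left side of (2) and $\partial_vP_{t_0}f$ equal $I_v=\int f^2\,r(x,\cdot)\,dp$. Hence $I_v\le6L^3$.

Sum over an orthonormal basis of $T_xM$, integrate over $x$, and exchange $x$ and $y$. This gives $\mathbb E_x\mathcal I(P_{t_0}(x,\cdot)\mid p)\le6L^3k$, and the log-Sobolev inequality proves the claim at $t_0$. For later times, $a\succeq\Pi/L$ gives $\frac d{dt}\mathrm{KL}\le-\mathrm{KL}/L$. ∎

**Lemma 2.** There are $N$ and $m$, depending only on $L$ and $\epsilon$, and a polynomial $Q:\mathbb R^{Nd}\to\mathbb R^d$ of degree at most $m$, such that for a standard Gaussian vector $g$,
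$$\mathbb E|Q(g)|^2\le4k,\qquad W_2(\mathrm{law}\,Q(g),p)\le2\epsilon\sqrt k.$$

*Proof.* Consider the Euler scheme for (1) with horizon $T$ and step $h=T/N\le1$:
$$x_{j+1}=x_j+h\,s(x_j)+\sqrt{2h}\,\sigma(x_j)g_{j+1}.$$
Couple it to (1), with $x_0=X_0\sim p$. Integration by parts gives $\mathbb E_p|s|^2=-\mathbb E_p\operatorname{Tr}(Ds\,a)\le Lk$. By stationarity, $\mathbb E|X_t-X_u|^2\le6Lkh$ whenever $|t-u|\le h$.

Let $e_j=\mathbb E|X_{jh}-x_j|^2$. Cauchy–Schwarz and the Itô isometry give
$$e_j\le(4T+8)L^2h\sum_{i<j}(e_i+6Lkh),\qquad\text{so}\qquad e_N\le6Lkh\,e^{(4T+8)L^2T}.$$
Choose $T$ large and then $N$ large, in terms of $L$ and $\epsilon$ only. By Lemma 1, (F3) and averaging over $x_0$, there is a fixed $x_0$ for which $\Phi(g)=x_N$ satisfies $W_2(\mathrm{law}\,\Phi(g),p)\le\epsilon\sqrt k$. In particular $\mathbb E|\Phi|^2\le4k$.

Run a second scheme $x'_j$ from the same $x_0$, with noise $g'$ that is $\rho$-correlated with $g$. For fixed matrices $\sigma,\sigma'$,
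$$\mathbb E|\sigma g_j-\sigma'g'_j|^2=\|\sigma-\sigma'\|_F^2+2(1-\rho)\langle\sigma,\sigma'\rangle.$$
Thus $\Delta_j=\mathbb E|x_j-x_j'|^2$ satisfies $\Delta_{j+1}\le e^{4L^2h}\Delta_j+4h(1-\rho)k$.

If $\Phi_\ell$ is the degree-$\ell$ Hermite component of $\Phi$, then $\Delta_N=2\sum_\ell(1-\rho^\ell)\mathbb E|\Phi_\ell|^2$. Letting $\rho\uparrow1$ yields
$$\sum_\ell\ell\,\mathbb E|\Phi_\ell|^2\le2Te^{4L^2T}k.$$
Take $Q=\sum_{\ell\le m}\Phi_\ell$ with $m=\lceil2Te^{4L^2T}/\epsilon^2\rceil$. ∎

*Proof of Theorem 1.* The polynomials of Lemma 2 lie in a ball of radius $2\sqrt k$ in a Hilbert space of dimension $D\le d(Nd+1)^m$. Take an $\epsilon\sqrt k$-net of this ball, of size $R\le(1+4/\epsilon)^D$. Let $q_1,\dots,q_R$ be the corresponding laws. One of them, $q_*$, is within $3\epsilon\sqrt k$ of $p$.

For each pair $i,j$, fix a 1-Lipschitz function $f_{ij}$ attaining $W_1(q_i,q_j)$ in Kantorovich duality. As in Yatracos (1985), let $\hat p$ be the $q_l$ that minimizes $\max_{i,j}|\mathbb E_{q_l}f_{ij}-\hat{\mathbb E}f_{ij}|$.

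Put $\xi=\max_{i,j}|\mathbb E_pf_{ij}-\hat{\mathbb E}f_{ij}|$. Then $W_1(\hat p,q_*)\le2(3\epsilon\sqrt k+\xi)$, so $W_1(\hat p,p)\le9\epsilon\sqrt k+2\xi$. By (F3), $\mathbb E\xi\le C\sqrt{\log(2R)/n}$. Rescaling $\epsilon$ finishes the proof. ∎

## 4 Lower Bounds without Sparse Cuts

Our main result is that Theorem 1 fails, by an exponential margin, when the log-Sobolev constant is replaced by the other two.

**Theorem 2 (Hard distributions on manifolds).** There are absolute constants $A,L,c>0$ such that the following holds for all $k\ge A$ and $d\ge Ak\log k$. There is a class $\mathcal P$ of $(k,L)$-regular distributions on $\mathbb R^d$, each with $C_P\le1$ and $C_{IS}\le1$, such that every estimator using $n\le2^k$ samples has
$$\sup_{p\in\mathcal P}\mathbb E\,W_1(\hat p,p)\ge c\sqrt k.$$
Moreover, for $p$ drawn from a suitable prior on $\mathcal P$, the $n$ samples are within total variation $2^{-k}$ of $n$ independent samples from a spherical Gaussian on $\mathbb R^d$.

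The same construction gives smooth positive densities, for which the score matching loss and the KL divergence can be used.

**Theorem 3 (Hard densities).** There is an absolute constant $A$ such that the following holds for all $k\ge A$ and $d\ge Ak\log k$. There is a class $\mathcal P$ of densities on $\mathbb R^d$ of the form $\nu*N(0,I/4)$, each satisfying
$$\mathbb E_p|X|^2\le2d,\qquad \mathbb E_p|\nabla\log p|^2\le4d,\qquad \max\{C_P,C_{IS}^2\}\le A\log k,$$
such that all estimators $\hat s$ and $\hat p$ using $n\le2^k$ samples have
$$\sup_{\mathcal P}\mathbb E\,\|\hat s-\nabla\log p\|_{L^2(p)}^2\ge3d,\qquad \sup_{\mathcal P}\mathbb E\,\mathrm{KL}(p,\hat p)\ge\frac d2,\qquad \sup_{\mathcal P}\mathbb E\,W_2^2(\hat p,p)\ge\frac d7.$$

**Remark 1.** The estimate $\hat s=0$ has error at most $4d$, so the first bound is within a factor $4/3$ of using no data. Taking $k\asymp d/\log d$ gives $C_P=O(\log d)$ and a sample complexity of $2^{\Omega(d/\log d)}$.

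**Remark 2.** Rescale so that $C_P\le1$. Then reaching $\mathbb EW_2^2\le\epsilon^2d$ takes $\exp(\exp(c/\epsilon^2))$ samples, for all $C/\sqrt{\log d}\le\epsilon\le c$. In the class of Baliga (2026), the corresponding cost is $d^{\mathrm{poly}(1/\epsilon)}$.

**Proof sketch.** We take a $k$-dimensional flat torus of volume 1 and spectral gap at least $k$. We map it into $\mathbb R^d$ by a Gaussian field with correlation length of order 1. The map is $O(\sqrt d)$-Lipschitz, so its image has Poincaré constant $O(d/k)$.

One sample carries information about only a $10^{-k}$ fraction of the field. The unobserved part matters as long as the image does not fill the ambient space. The torus has $k^{O(k)}$ regions of unit diameter, so $d\gtrsim k\log k$ suffices for this.

### 4.1 A torus with a large spectral gap

The standard torus $\mathbb R^k/\mathbb Z^k$ has spectral gap $4\pi^2$. A random torus of the same volume does better by a factor of order $k$.

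**Lemma 3.** For $k\ge4$ there is a lattice $\Lambda\subset\mathbb R^k$ such that $\mathbb T=\mathbb R^k/\Lambda$ has volume 1, injectivity radius at least $\sqrt k/10$, diameter at most $3\sqrt k$, and
$$\mathrm{Var}_{\mathbb T}(f)\le\frac1k\int_{\mathbb T}|\nabla f|^2.\tag{3}$$

*Proof.* Draw $\Lambda$ from the Haar probability measure on lattices of covolume 1. Its dual $\Lambda^*$ has the same law. By Siegel's (1945) mean value theorem, the expected number of nonzero lattice points of norm at most $\sqrt k/5$ is the volume of that ball. This volume is at most $(2\pi e/25)^{k/2}<1/2$. So we can choose $\Lambda$ such that neither $\Lambda$ nor $\Lambda^*$ has such a point.

The bound for $\Lambda$ gives the injectivity radius. The eigenvalues of $-\Delta$ are $4\pi^2|\xi|^2$ for $\xi\in\Lambda^*$, which gives (3). The covering radius of $\Lambda$ times the minimal norm of $\Lambda^*$ is at most $k/2$ (Banaszczyk, 1993), which gives the diameter. ∎

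### 4.2 A random embedding

Fix a smooth, even, nonnegative function $\varphi$ supported in $[-\frac1{40},\frac1{40}]$, with $\int\varphi^2=1$. Set $\psi(x)=\prod_{i=1}^k\varphi(x_i)$. By Lemma 3, the cube $\mathcal C=[-\frac1{20},\frac1{20}]^k$ embeds in $\mathbb T$, so we may regard $\psi$ as a function on $\mathbb T$.

Let $G$ consist of $d$ independent isonormal processes on $L^2(\mathbb T)$, and define
$$\Psi(b)=\psi(\cdot-b)\in L^2(\mathbb T),\qquad F(b)=G\Psi(b)\in\mathbb R^d.$$
The Gaussian field $F$ is smooth, and $F(b)\sim N(0,I)$. The values $F(b)$ and $F(b')$ are uncorrelated unless $b-b'\in\mathcal C$. Note that $\mathcal C$ has volume $10^{-k}$.

For the rest of this section, $k\ge A_0$ and $d\ge A_0k\log k$, where $A_0$ is a sufficiently large absolute constant.

**Lemma 4.** We have $w(\Psi(\mathbb T))\le\sqrt d/1000$. Moreover, there is an event $\mathcal E$ of probability at least $1-4^{-k}$ on which, for all $b,b'\in\mathbb T$ and all unit vectors $v_i$:

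1. $|F(b)|\le1.1\sqrt d$;
2. $|\partial_{v_1}\cdots\partial_{v_r}F(b)|\le C\sqrt d$ for $r=1,2,3$;
3. $|F(b)-F(b')|\ge c\sqrt d\,\min\{1,\mathrm{dist}(b,b')\}$.

The proof is in Appendix A.

### 4.3 What the samples reveal

For $\tau\in\{0,1/2\}$, let $p_F$ be the law of $F(b)+\tau Z$ given $F$. Here $b$ is uniform on $\mathbb T$ and $Z\sim N(0,I)$ is independent.

**Proposition 1.** Draw $F$ conditionally on $\mathcal E$, and then draw $n\le2^k$ samples from $p_F$. Their joint law is within total variation $2^{-k}$ of $N(0,(1+\tau^2)I)^{\otimes n}$. Averaged over $F$, all estimators satisfy:

- (a) $\mathbb E\,W_1(\hat p,p_F)\ge(0.9-\tau)\sqrt d$;
- (b) $\mathbb E\,\mathrm{KL}(p_F,\hat p)\ge d/2$, if $\tau=1/2$;
- (c) $\mathbb E\,\|\hat s-\nabla\log p_F\|^2_{L^2(p_F)}\ge3d$, if $\tau=1/2$.

*Proof.* We work with the unconditioned field. The losses are nonnegative, so it suffices to bound $\mathbb E[\text{loss}\cdot1_{\mathcal E}]$ from below.

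Let $b_1,\dots,b_n$ be the latent points of the samples. If no difference $b_i-b_j$ with $i\neq j$ lies in $\mathcal C$, the samples are exactly independent Gaussians. The total variation distance is therefore at most $\binom n210^{-k}+4^{-k}\le2^{-k}$.

Let $U=\bigcup_i(b_i+\mathcal C)$, a set of volume at most $5^{-k}$. Condition on the $b_i$, the samples and the estimator's randomness. Since uncorrelated jointly Gaussian variables are independent,
$$\text{the restriction of }F\text{ to }\mathbb T\setminus U\text{ retains its original law.}\tag{4}$$

**(a)** Use the 1-Lipschitz function $f(x)=\min\{\sqrt d,\ \mathrm{dist}(x,F(\mathbb T\setminus U))\}$. It satisfies $\int f\,dp_F\le(\tau+5^{-k})\sqrt d$.

Fix $x$, and let $\Pi$ project onto a hyperplane through the origin orthogonal to $x$. Then $|F(b)-x|\ge|\Pi F(b)|$, and $\Pi F$ is a field of the same kind with $d-1$ coordinates. By (4), (F4) and Lemma 4, $f(x)\ge0.95\sqrt d$ with conditional probability at least $0.99$. Integrating over $x\sim\hat p$ gives $\mathbb E\int f\,d\hat p\ge0.94\sqrt d$.

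Finally, $\int f\,d(\hat p-p_F)$ is at most both $W_1(\hat p,p_F)$ and $\sqrt d$. Discarding $\mathcal E^c$ thus costs at most $4^{-k}\sqrt d$, and (a) follows.

**(b)** Let $X=F(b)+Z/2$ be a fresh sample, and let $\gamma$ be the density of $N(0,\frac54I)$. On $\{b\notin U\}$, (4) shows that $X\sim\gamma$ independently of $\hat p$. Write $\hat p(x)$ for the density of the absolutely continuous part of $\hat p$. Markov's inequality gives $\hat p(X)\le100\gamma(X)$, except with probability $0.01+5^{-k}$.

On $\mathcal E$, we have $|F(b')-F(b)|\le\sqrt d/1000$ for all $b'$ in a cube of side $c/\sqrt k$ at $b$. Hence
$$\log\frac{p_F(X)}{\gamma(X)}\ \ge\ \frac d2\log5-k\log\frac{\sqrt k}c-2\Big(\frac{|Z|}2+\frac{\sqrt d}{1000}\Big)^2+\frac25|X|^2.$$
Now $|Z|^2/d$ and $|X|^2/d$ concentrate around $1$ and $5/4$, and $\frac12\log5>0.8$. So $\log(p_F/\hat p)(X)\ge0.6d$ on a subevent of $\mathcal E$ of probability at least $0.9$.

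For any $p$ and $q$, we have $\mathrm{KL}(p,q)\ge\mathbb E_p(\log(p/q))_+-1$. The risk is therefore at least $0.54d-1\ge d/2$.

**(c)** Let $m(x)=\mathbb E[F(b)\mid X=x,F]$ and $\hat m(x)=x+\hat s(x)/4$. Tweedie's formula reads $\nabla\log p_F(x)=4(m(x)-x)$. Given $F$ and $\hat s$, it follows that
$$\|\hat s-\nabla\log p_F\|^2_{L^2(p_F)}=16\Big(\mathbb E_{b,Z}|\hat m(X)-F(b)|^2-\mathbb E_{b,Z}|m(X)-F(b)|^2\Big).$$

On $\{b\notin U\}$, the law of $F(b)$ given $X$ and $\hat s$ is $N(\frac45X,\frac15I)$. A ball of given radius has the largest Gaussian measure when centered at the mean. So $|\hat m(X)-F(b)|^2\ge0.199d$ except with probability $5^{-k}+e^{-cd}$. The first term, restricted to $\mathcal E$, therefore has expectation at least $0.198d$.

For the second term, let $F(\hat b)$ be a point of $F(\mathbb T)$ nearest to $X$. Expanding $|X-F(\hat b)|^2\le|X-F(b)|^2$ gives
$$|F(\hat b)-F(b)|^2\le\langle Z,F(\hat b)-F(b)\rangle.$$
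The right side has expectation at most $\mathbb E\sup_{b'}\langle Z,F(b')\rangle\le\sqrt d\,w(\Psi(\mathbb T))\le d/1000$. The conditional mean $m$ does at least as well as $F(\hat b)$. The risk is thus at least $16\cdot0.197d\ge3d$. ∎

### 4.4 Proofs of the theorems

*Proof of Theorem 2.* For $F\in\mathcal E$, set $\Phi=\alpha\sqrt{k/d}\,F$, where $\alpha$ is a small absolute constant. Let $p$ be the law of $\Phi(b)$. By Lemma 4, $\Phi$ is an embedding and $|\Phi|\le\sqrt k$. The singular values of $D\Phi$ lie in $[\alpha c\sqrt k,\alpha C\sqrt k]$. For small $\alpha$, (3), (F1) and (F2) give $C_P\le1$ and $C_{IS}\le1$.

To check regularity, take $\sigma=D\Phi/\sqrt k$, padded with zero columns. Then $\alpha^2c^2\Pi\preceq a\preceq\Pi$. In the coordinate $b$ the generator is $\Delta/k$, so $s=\frac1k\sum_i\partial_i^2\Phi$.

By Lemma 4, each of the $k$ nonzero columns of $\sigma$ is bounded by $C$ and is $C$-Lipschitz in $b$. Each $\partial_i^2\Phi$ is bounded by $C\sqrt k$ and is $C\sqrt k$-Lipschitz. Therefore, for an absolute $L$,
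$$\|\sigma(b)-\sigma(b')\|_F+|s(b)-s(b')|\le C\sqrt k\min\{1,\mathrm{dist}(b,b')\}\le L\,|\Phi(b)-\Phi(b')|.$$
Proposition 1 with $\tau=0$, rescaled, gives risk at least $0.9\alpha\sqrt k$ and the total variation claim. ∎

*Proof of Theorem 3.* Let $d_0=\lceil A_0k\log k\rceil$, and split the coordinates into blocks of sizes $d_j\in[d_0,2d_0)$. In each block, independently draw a field $F_j$ conditioned on its event $\mathcal E$. Let $p=\bigotimes_jp_{F_j}$, with $\tau=1/2$.

The second moment bound follows from Lemma 4. The Fisher information bound holds for every convolution with $N(0,I/4)$.

Dilate each torus by $\sqrt k$, so that its Poincaré constant is at most 1. Then $p$ is the image of a product of such tori and standard Gaussian spaces under a block-diagonal map. This map has Lipschitz constant at most $C\sqrt{d_0/k}$. By (F1) and (F2), $\max\{C_P,C_{IS}^2\}\le A\log k$.

It remains to add the risks over blocks.

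- The squared score error is a sum over blocks.
- $W_2^2$ is at least the sum of $W_1^2$ between the block marginals.
- By the chain rule, $\mathrm{KL}(p,\hat p)=\sum_j\mathbb E_{X\sim p}\mathrm{KL}(p_{F_j},\hat p_j(\cdot\mid X_{<j}))$.

In each case the $j$th term is the loss of a randomized estimator for block $j$, because everything in the other blocks is independent of that block. Proposition 1 bounds the three sums below by $3d$, $0.16d$ and $d/2$. ∎

## 5 Discrete Analogues: Glauber Dynamics and Tensorization of Variance

A distribution $p$ on $[q]^d$ satisfies *approximate tensorization of variance* with constant $C$ if, for all $f$,
$$\mathrm{Var}_p(f)\le C\sum_{i=1}^d\mathbb E_p\mathrm{Var}(f\mid X_{\sim i}).\tag{5}$$
Equivalently, its Glauber dynamics has relaxation time at most $Cd$. Product measures satisfy (5) with $C=1$.

Write $W_H$ for the Wasserstein distance with Hamming cost. Write $L_p(\hat p)=\sum_i\mathbb E_p\log\hat p(X_i\mid X_{\sim i})$ for the pseudolikelihood.

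**Theorem 4.** For every $\eta\in(0,1/2)$ there is $A$ such that the following holds for all $d\ge A$ and $q\ge d^A$. There is a prior on distributions $p$ over $[q]^d$, all satisfying (5) with $C=1+\eta$, under which $n\le2^d$ samples are within total variation $2^{-d}$ of independent uniform strings. Under this prior, every estimator has
$$\mathbb E\,W_H(\hat p,p)\ge(1-2\eta)d,$$
and both $\mathbb E\,\mathrm{KL}(p,\hat p)$ and $\mathbb E[L_p(p)-L_p(\hat p)]$ are at least $(1-2\eta)\,d\log q$.

Returning the uniform distribution has losses at most $d$, $d\log q$ and $d\log q$. So all three bounds are within a factor $1-2\eta$ of using no data. The logarithmic loss of Theorem 3 disappears because each symbol carries $\log q$ nats.

We replace the Gaussian field by a random local label. Let $\mathbb T$ be the torus of Lemma 3, and let $\rho=\sqrt k/100$. A ball of radius $2\rho$ has volume at most $(\sqrt{2\pi e}/50)^k\le10^{-k}$.

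**Lemma 5.** For large $k$, there are points $z_1,\dots,z_M\in\mathbb T$ and distributions $\kappa(\cdot\mid b)$ on $[M]$, Lipschitz in $b$, such that:

1. $\kappa(j\mid b)=0$ unless $\mathrm{dist}(b,z_j)<\rho$.
2. For almost every $b$ and all unit $v$, $\sum_j(\partial_v\kappa(j\mid b))^2/\kappa(j\mid b)\le C_0$. The sum is over the support, and $C_0\ge1$ is absolute.
3. There is a family $\mathcal S$ of at most $(Ck)^k$ subsets of $[M]$, each of size at most $6k^3$, such that every $\kappa(\cdot\mid b)$ is supported in one of them.

The proof is in Appendix B.

*Proof of Theorem 4.* Let $k=\lceil C_0d/\eta\rceil$. The prior chooses independent uniformly random functions $h_1,\dots,h_d:[M]\to[q]$. To sample from $p$, draw $b$ uniformly from $\mathbb T$, draw $J_1,\dots,J_d$ independently from $\kappa(\cdot\mid b)$, and output $X_i=h_i(J_i)$.

**Spectral gap.** Fix the $h_i$ and a function $f$, and let $g(b)=\mathbb E[f(X)\mid b]$. For almost every $b$,
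$$\partial_vg(b)=\mathrm{Cov}\Big(f(X),\ \sum_i\partial_v\log\kappa(J_i\mid b)\ \Big|\ b\Big).$$
Labels of probability zero contribute nothing, since a nonnegative function has derivative zero wherever it vanishes and is differentiable.

By Cauchy–Schwarz and Lemma 5, $|\nabla g|^2\le C_0d\,\mathrm{Var}(f\mid b)$. Then (3) gives $\mathrm{Var}(g)\le\eta\,\mathbb E\,\mathrm{Var}(f\mid b)$. The law of total variance and the Efron–Stein inequality yield
$$\mathrm{Var}_p(f)\le(1+\eta)\,\mathbb E\,\mathrm{Var}(f\mid b)\le(1+\eta)\sum_i\mathbb E\,\mathrm{Var}(f\mid b,X_{\sim i}).$$
Dropping the conditioning on $b$ can only increase the right side. This proves (5).

**What the samples reveal.** If the latent points $b_1,\dots,b_n$ are pairwise at least $2\rho$ apart, no $h_i$ is evaluated twice at the same label. The samples are then exactly uniform. This fails with probability at most $n^210^{-k}\le2^{-d}$.

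Call a label $j$ *unseen* if $z_j$ is at distance at least $\rho$ from all of $b_1,\dots,b_n$. Given the latent points and the data, the values of the $h_i$ at unseen labels remain independent and uniform. Let $U$ be the $2\rho$-neighborhood of the latent points, which has volume at most $5^{-d}$. A point $b\notin U$ uses only unseen labels.

**Wasserstein error.** Let $\Omega$ be the set of strings that can be generated from some $b\notin U$. Suppose a fixed string $x$ agrees with a member of $\Omega$ in at least $\eta d$ positions. Then for some $S\in\mathcal S$, there are at least $\eta d$ indices $i$ such that $x_i=h_i(j)$ for an unseen $j\in S$.

For $A$ large, the conditional probability of this is at most
$$(Ck)^k\,2^d\,(6k^3/q)^{\eta d}\le2^{-d}.$$
Testing against the Hamming distance to $\Omega$ gives
$$\mathbb E\,W_H(\hat p,p)\ge(1-2^{-d})(1-\eta)d-5^{-d}d\ge(1-2\eta)d.$$

**Likelihood and pseudolikelihood.** The support of $p$ has size at most $(Ck)^k(6k^3)^d\le q^{\eta d}$. Hence
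$$\sum_iH(X_i\mid X_{\sim i})\le H(X)\le\eta d\log q.$$
A fresh sample with $b\notin U$ is uniform and independent of the data. Log losses are nonnegative, so $\mathbb E[-\log\hat p(X)]$ and $\mathbb E[-L_p(\hat p)]$ are both at least $(1-5^{-d})\,d\log q$. Subtracting the entropies finishes the proof. ∎

## 6 Related Work

**Isoperimetry and estimation.** The link between functional inequalities and the efficiency of score matching and pseudolikelihood is due to Koehler, Heckett and Risteski (2023). Pabbaraju et al. (2023) applied it to polynomial exponential families. Qin and Risteski (2024) extended it to other diffusions, including preconditioned ones. Chewi et al. (2025) proved asymptotic efficiency for diffusion score matching. These results concern parametric classes or classes of bounded complexity, and are consistent with ours.

**Nonparametric bounds.** Exponential dependence on dimension is classical in the absence of isoperimetry. See Weed and Bach (2019) for Wasserstein distance, Narayanan and Mitter (2010) for manifolds, and Wibisono, Wu and Yang (2024) for scores. Log-concave densities are exponentially hard in total variation (Kur, Dagan and Rakhlin, 2019), which is a much finer accuracy than a fixed error per coordinate.

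The closest work is Baliga (2026). For laws with bounded curvature and uniformly bounded posterior covariances, it shows that squared Wasserstein error $d/m^3$ costs $\binom{d+m}m^{\Theta(1)}$ samples. Its lower bound holds for strongly log-concave laws, and is the strongest we know under a Poincaré inequality at these accuracies. That paper also gives an exponential lower bound for smooth subgaussian laws, using far-apart bumps.

Bizeul and Klartag (2025) use polynomial approximation to learn Lipschitz functions under log-concave measures. The Hermite truncation in Lemma 2 is the same classical device.

**Ingredients of the construction.** Khot and Naor (2006) used lattices whose duals have no short vectors to obtain flat tori that embed poorly in Hilbert space. We use the same tori and embed their metric truncated at scale 1. Lemma 4 is a random projection theorem for manifolds, in the manner of Baraniuk and Wakin (2009). The variance decomposition in Section 5 is the usual route to functional inequalities for mixtures; see Chen, Chewi and Niles-Weed (2021). To our knowledge, combining these to obtain unlearnable distributions with a spectral gap is new.

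## 7 Conclusion

In a regular parametric model, a Poincaré inequality controls the asymptotic efficiency of score matching. Without a model, it leaves the sample complexity exponential, in a class where a log-Sobolev inequality makes it polynomial.

Several questions remain. Our lower bounds have dimension-free constants on manifolds and over polynomial-size alphabets, but lose a logarithm for densities on $\mathbb R^d$. We do not know whether distributions with $C_P=O(1)$ can be learned to error $\epsilon\sqrt d$ from polynomially many samples for fixed $\epsilon$. We also do not prove a dimension-free Lipschitz bound for the scores in Theorem 3. Finally, the estimator of Theorem 1 is an exhaustive search, and we have not optimized its exponent.

## A Proof of Lemma 4

**Derivatives of $\Psi$.** Let $\xi\in\mathbb R^k$ have i.i.d. coordinates with density proportional to $|\hat\varphi|^2$. They are symmetric and have all moments finite. For unit vectors $v_i$ and $r\le4$, Plancherel's identity and Hölder's inequality give
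$$\|\partial_{v_1}\cdots\partial_{v_r}\Psi(b)\|^2=\mathbb E\prod_{i=1}^r\langle\xi,v_i\rangle^2\le\sup_{|v|=1}\mathbb E\langle\xi,v\rangle^{2r}\le C.\tag{6}$$
The last step is the Marcinkiewicz–Zygmund inequality.

**Secants of $\Psi$.** The function $R=\varphi*\varphi$ is nonnegative and compactly supported. It satisfies $R(0)=1$, $R''(0)<0$, and $R(t)<1$ for $t\ne0$. Hence $R(t)\le e^{-ct^2}$.

The cube $\mathcal C$ lies within the injectivity radius. So $\langle\Psi(b),\Psi(b')\rangle=\prod_iR(x_i)$, where $x$ is a shortest representative of $b-b'$. It follows that
$$\|\Psi(b)-\Psi(b')\|\ge c\min\{1,\mathrm{dist}(b,b')\}.\tag{7}$$

**Gaussian widths.** For $0\le r\le3$, let $S_r$ be the set of all $\partial_{v_1}\cdots\partial_{v_r}\Psi(b)$ with unit $v_i$. Each $b$ has a representative of norm at most $3\sqrt k$. By (6), $S_r$ has radius at most $C$ and depends on $(b,v_1,\dots,v_r)$ in a $C$-Lipschitz way. Its covering numbers are thus at most $(Ck/\delta)^{Ck}$.

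Let $S_*$ be the set of normalized secants of $\Psi(\mathbb T)$. Each element has the form $u/\|u\|$, where
$$u=\int_0^1\partial_v\Psi(b+\theta tv)\,d\theta,\qquad |v|=1,\qquad t=\mathrm{dist}(b,b+tv)\le3\sqrt k.$$
By (6), $u$ is $C\sqrt k$-Lipschitz in $(b,v,t)$. By (7), $\|u\|\ge c/\sqrt k$. So $S_*$ satisfies the same covering bound.

By (F5), all five sets have width at most $C\sqrt{k\log k}$. This is at most $\sqrt d/1000$ when $A_0$ is large.

Now apply (F4) with $t=\sqrt d/20$, scaling $S_1,S_2,S_3$ into the unit ball. Outside an event of probability $10e^{-d/800}\le4^{-k}$,
$$\sup_{S_0}|Gu|\le1.1\sqrt d,\qquad \sup_{S_1\cup S_2\cup S_3}|Gu|\le C\sqrt d,\qquad \inf_{S_*}|Gu|\ge\sqrt d/2.$$
Together with (7), these are the three claims. ∎

## B Proof of Lemma 5

Let $B_r(b)$ denote a ball in $\mathbb T$. All balls below have radius less than the injectivity radius, so we treat them as Euclidean. Draw $M=\lceil k^3/\mathrm{vol}(B_\rho)\rceil$ independent uniform points $z_j$. Fix a $\rho/k$-net of $\mathbb T$ of size at most $(Ck)^k$.

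For a net point $b_0$, let $B^-=B_{\rho(1-2/k)}(b_0)$ and $B^+=B_{\rho(1+1/k)}(b_0)$. For large $k$, the expected number of points is at least $k^3/10$ in $B^-$ and at most $3k^3$ in $B^+$.

Consider the matrix
$$\Sigma=\sum_{z_j\in B^+}(z_j-b_0)(z_j-b_0)^T.$$
It is a sum of independent positive semidefinite terms of norm at most $4\rho^2$. By rotational symmetry, $\mathbb E\Sigma\preceq12k^2\rho^2I$. The scalar and matrix Chernoff bounds (Tropp, 2012) show that
$$\#\{j:z_j\in B^-\}\ge k^3/20,\qquad \#\{j:z_j\in B^+\}\le6k^3,\qquad \Sigma\preceq24k^2\rho^2I,$$
except with probability $Cke^{-ck^2}$. By a union bound, we can fix points for which these inequalities hold at every $b_0$.

Define
$$u_j(b)=\min\big\{1,\ k\,(1-\mathrm{dist}(b,z_j)/\rho)_+\big\},\qquad \kappa(j\mid b)=\frac{u_j(b)^2}{|u(b)|^2}.$$
Property 1 is immediate. Let $b_0$ be a net point within $\rho/k$ of $b$. Every $j$ with $u_j(b)>0$ has $z_j\in B^+$, which gives property 3. Every $z_j\in B^-$ has $u_j(b)=1$, so $|u(b)|^2\ge k^3/20$.

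Where $\nabla u_j$ is nonzero, it has length $k/\rho$ and points along $z_j-b$, and $|z_j-b|\ge\rho/2$. Thus, for almost every $b$ and every unit $v$,
$$|\partial_vu|^2\le\frac{4k^2}{\rho^4}\sum_{z_j\in B^+}\langle v,z_j-b\rangle^2\le\frac{4k^2}{\rho^4}\big(48k^2\rho^2+12k\rho^2\big)\le Ck^3.$$
The Fisher information in direction $v$ is $4|\partial_v(u/|u|)|^2\le4|\partial_vu|^2/|u|^2\le C_0$. This is property 2. ∎
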